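# Smaller Complete Query Sets for Inferring Symmetric Choice Functions in Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric local functions of a networked dynamical system can be inferred from any batch of queries that shows every node every possible number of 1's in its closed neighborhood. Adiga, Kuhlman, Marathe, Ravi, Rosenkrantz and Stearns proved that $O(\Delta(\log\Delta)^{2.5})$ queries suffice on graphs of maximum degree $\Delta$, and left open how to construct them. We give a randomized polynomial time algorithm that constructs $O(\Delta\log\Delta)$ such queries for every graph. We then go below the logarithm: $O(\Delta(\log\Delta)^{2/3}(\log\log\Delta)^{1/3})$ queries suffice for every $n$-node graph with $\Delta\ge(\log n)^6$. The proof designs queries with large integer entries and uses an entropy argument to replace them by Boolean ones.

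## 1 Introduction

### 1.1 Motivation

In many models of social contagion, a user's choice depends only on how many of her contacts have already made that choice. Suppose the network is known but the choice functions are not. An experimenter may set the state of every node and observe one step of the system. To learn all the functions from one batch of such queries, she must present each node with each possible number of 1's in its closed neighborhood. A batch that does so is called **complete**.

A node of degree $\Delta$ alone requires $\Delta+2$ queries. The question is how much more is needed because neighborhoods overlap. The main theorem of Adiga et al. [1, Theorem 3.5] bounds the overhead by a factor $O((\log\Delta)^{2.5})$. Random constructions lead naturally to a factor $\log\Delta$, as in coupon collecting. We attain this factor on all graphs, and show that it can be beaten unless the degree is tiny compared with the size of the network.

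### 1.2 Summary of Contributions

Let the graph have $n$ nodes and maximum degree $\Delta\ge3$. Logarithms are natural unless a base is shown.

1. Every graph has a complete query set of size at most $(3e+o(1))\Delta\log\Delta$, and one can be found in expected polynomial time (Theorem 3.2). This improves the bound of [1] by a factor $(\log\Delta)^{1.5}$ and supplies the algorithm asked for there.

2. Our main result (Theorem 4.6) is that every graph has a complete query set of size
$$O\big(\Delta(\log\Delta)^{2/3}(\log\log\Delta)^{1/3}+\Delta^{2/3}(\log n)^2\big).$$
The second term can be dropped when $\Delta\ge(\log n)^6$. By Item 1, it can always be replaced by $\Delta\log\log n$.

The second result is nonconstructive, and a gap to the lower bound $\Delta+2$ remains.

### 1.3 Related Work

The query model comes from [2], which gives complete sets of sizes $\Delta^2+1$ and $O(\Delta^{1.5}\log n)$. A journal treatment appears in [3]. The bound of [1] is the best earlier one that we know of. The sweeps of Section 3 are a randomized form of the coloring-based construction in [2, 3].

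The proof in [1] adapts the work of Füredi and Kahn [7] on poset dimension. Their poset bound has since been improved by Scott and Wood [13] and by Groenland, Montgomery, Nenadov and Sauermann [8]. Like Section 3, the latter paper combines random orders with the local lemma.

Section 4 draws on three older ideas. Finding many Boolean vectors with the same row sums by counting is the basis of the partial coloring method of Beck [4] and Spencer [14]. Our coordinate-by-coordinate coupling follows Marton [9]. The construction in Appendix A.2 computes with registers whose offsets it cannot control, in the spirit of Ben-Or and Cleve [5].

## 2 Preliminaries

### 2.1 Synchronous Dynamical Systems

A **synchronous dynamical system** (SyDS) consists of an undirected graph $G(V,E)$ and a Boolean **local function** $f_v$ for each node $v$. In one step, every node $v$ replaces its state by the value of $f_v$ on the states of its closed neighborhood $N[v]$. The function $f_v$ is **symmetric** if it is determined by the number of 1's among its inputs.

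### 2.2 Query Model

A **query** is a vector $q\in\{0,1\}^V$. For any $z\in\mathbb Z^V$, the **score** of $v$ is $z[v]=\sum_{u\in N[v]}z(u)$. Put $n_v=|N[v]|$. A **target** is a pair $(v,j)$ with $j\in\{0,\dots,n_v\}$. A query set **hits** $(v,j)$ if it contains a query $q$ with $q[v]=j$, and **misses** it otherwise. The set is **complete** if it hits all targets. The responses to a complete set determine all symmetric local functions.

### 2.3 Other Concepts

Put $D=\Delta+1$. Let $N^2[v]$ be the set of nodes $v'$ with $N[v]\cap N[v']\ne\emptyset$. Then
$$|N^2[v]|\le D^2,\qquad \sum_{v'}|N[v]\cap N[v']|\le D^2. \tag{1}$$

A **clock** is a family $(\tau_u)_{u\in V}$ of independent uniform variables in $(0,1)$. For $p\in[0,1]$, it defines the query $x_p$ in which $u$ has state 1 exactly when $\tau_u\le p$. An **$r$-sweep** is the set $\{x_p:p=0,1/r,\dots,1\}$.

The standard probabilistic facts that we use are stated in Appendix A.1. By (1), the local lemma applies whenever each node $v$ has one bad event that depends only on the clocks in $N[v]$ and has probability at most $1/(eD^2)$.

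## 3 Complete Query Sets from Random Sweeps

We first bound the probability that a sweep skips a given set of scores.

**Lemma 3.1.** *Let $J\subseteq\{0,\dots,n_v\}$. An $r$-sweep misses all the targets $(v,j)$, $j\in J$, with probability at most $(n_v/r)^{|J|}$.*

*Proof.* The scores $0$ and $n_v$ are never missed, so assume that neither is in $J$. The clock values in $N[v]$ cut $[0,1]$ into $n_v+1$ spacings, numbered from 0, and $x_p[v]=j$ on spacing $j$. If $(v,j)$ is missed, that spacing has length at most $1/r$. The joint density of the $|J|$ lengths is at most $n_v^{|J|}$. ∎

**Theorem 3.2.** *For $1\le\ell\le D$, there is a set of at most $\lceil e\ell\rceil\lceil3\log D+1\rceil+1$ queries that hits all targets of all nodes with $n_v\le\ell$. It can be found in expected polynomial time. For $\ell=D$, the set is complete.*

*Proof.* Take $w=\lceil3\log D+1\rceil$ independent $r$-sweeps with $r=\lceil e\ell\rceil$. All of them share the zero query. By Lemma 3.1, a node with $n_v\le\ell$ has a missed target with probability at most $De^{-w}\le1/(eD^2)$. Apply the algorithmic local lemma. The algorithm needs to sample only the integers $\lceil r\tau_u\rceil$. ∎

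The next section needs two variants of this construction. From now on, $D$ is larger than a suitable absolute constant.

Call $v$ **large** if $n_v>D/\log D$. Put $T=\lfloor D^{0.4}\rfloor$. For $1\le t\le T$, **layer** $t$ consists of the targets $(v,j)$ with $v$ large and $(t-1)/T\le j/n_v\le t/T$. Let $I_t=[(t-2)/T,(t+1)/T]$ and $\kappa=\lceil6\log D\rceil$.

**Lemma 3.3.** *(a) For every integer $\ell\ge2$, some set of $O(D\log\ell)$ queries misses fewer than $\kappa$ of any $\ell$ consecutive scores of any node.*

*(b) For every $t$, some set $Q_t$ of $O(D\log D/T)$ queries hits all of layer $t$.*

*Proof.* (a) Take $\lceil\log_2(2\ell)\rceil$ independent $2D$-sweeps. By Lemma 3.1, the requirement fails at a given node with probability at most
$$(D+1)\binom{\ell}{\kappa}(2\ell)^{-\kappa}\le(D+1)2^{-\kappa}\le2D^{-3}.$$
The local lemma applies.

(b) Take $\kappa$ independent $2D$-sweeps. Call $v$ bad if one of its targets is missed, or if $|x_p[v]-pn_v|>D^{0.55}$ for one of the queries. By Lemma 3.1 and Hoeffding's inequality, this has probability at most $2D^{-3}$. Hence some outcome has no bad node.

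In that outcome, a query $x_p$ that hits a target $(v,j)$ of layer $t$ satisfies $|p-j/n_v|\le D^{-0.45}\log D\le1/T$. So we may take $Q_t$ to consist of the queries with $p\in I_t$. ∎

## 4 Complete Query Sets with Sublogarithmic Overhead

A sweep costs $O(D)$ queries and reduces the number of missed targets by a constant factor. We will obtain a factor $e^{-\Omega(k)}$ at the same cost, after a single payment of $O(Dk^2\log k)$ queries. The total, $O(Dk^2\log k+D\log D/k)$, is minimized up to a constant factor by
$$k=\big\lceil(\log D/\log\log D)^{1/3}\big\rceil .$$

The gain comes from a number theoretic lemma, which is proved in Appendix A.2. Call $a=(g,a_1,\dots,a_k)\in\{0,\dots,k\}^{k+1}$ **admissible** if $g>k/2$ and some $a_i$ equals 1.

**Lemma 4.1.** *For all sufficiently large $k$, there are integers $M\ge L\ge k!$ with $\log M=O(k^2\log k)$ and a set $X\subseteq\{0,\dots,M\}^{k+1}$ with the following properties.*

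*(i) $|X|=O(L)$ and $|X|\le M$.*

*(ii) For every admissible $a$, the set $\{a\cdot\xi:\xi\in X\}$ lies in $[0,M]$ and contains $L+1$ consecutive integers.*

Multiples of the unit vectors would achieve (ii) with about $kL$ vectors. The point of the lemma is that the constant in (i) is absolute.

Fix $L$, $M$ and $X$ for our value of $k$. Then $M=D^{o(1)}$, while $L$ exceeds every fixed power of $\log D$. Put $\beta=1/\log D$. We write $A\lesssim B$ for $A\le(\log D)^{O(1)}B$.

### 4.1 Replacing Integer Vectors by Queries

To use Lemma 4.1, we would like to give a few nodes states as large as $M$. The next lemma imitates this with Boolean states, provided that few scores have to be correct.

**Lemma 4.2.** *Let $p\in[\beta,1-\beta]$, $0<\rho\le1/M$ and $0<\pi\le\rho\beta^2/4$. For a random clock, put $x=x_p$, $S=\{u:\tau_u\le\pi\}$ and $y(u)=\varphi(\tau_u)$, where $\varphi:[0,1]\to\{0,\dots,M\}$ is a step function vanishing on $(\pi,1]$. Let $W$ be a set of $m$ nodes, and let $C\subseteq W$ be any function of $x$. Using additional independent randomness, one can define a query $q$ and sets $Y\subseteq S\subseteq U$ such that:*

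*(i) $q=x+y$ outside $U$, and $\Pr(u\in U\mid x)\le\pi/\beta+M\rho$ for every $u$;*

*(ii) $q[v]=(x+y)[v]$ for every $v\in C$ with $N[v]\cap Y=\emptyset$;*

*(iii) $\mathbb E|Y|\lesssim(M\pi/\rho)\,(\mathbb E|C|+mD^{-20})$.*

*Proof.* For $v\in W$, let $\Phi_v(x)$ be $x[v]$ if $v\in C$, and a blank symbol otherwise. Put $\gamma=\Pr(v\in C)$. Since $\gamma\log(1/\gamma)\le20\gamma\log D+D^{-20}$, the entropy of $\Phi_v$ satisfies
$$H(\Phi_v)\le\gamma+\gamma\log(1/\gamma)+\gamma\log(D+1)\le22\gamma\log D+D^{-20}.$$
So $\Phi=(\Phi_v)_{v\in W}$ satisfies
$$H(\Phi)\lesssim\mathbb E|C|+mD^{-20}. \tag{2}$$

*The construction.* Independently give each node one of the labels $1,\dots,M$, each with probability $\rho$, or no label with the remaining probability. Let $R_i$ be the set of nodes outside $S$ with label $i$. Put $U_i=S\cup R_i$ and $U=\bigcup_iU_i$.

The $i$-th **demand** of a node $u\in S$ is the value 0 if $y(u)\ge i$, and the value 1 otherwise. Nodes outside $S$ have no demand. Consider the queries that agree with $x$ outside $U_i$ and have the same value of $\Phi$ as $x$. Let $x^i$ be one of them that violates the fewest $i$-th demands, and let $Y_i\subseteq S$ be its set of violations.

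Put $Y=\bigcup_iY_i$. Let $q$ equal $x^i$ on $R_i$ for each $i$, and equal $x$ elsewhere. Then (i) holds, since $\Pr(u\in S\mid x)\le\pi/p$.

Suppose $v\in C$ and $N[v]\cap Y=\emptyset$. We have $x^i[v]=x[v]$, and $x=1$ on $S$. Therefore
$$\sum_{u\in N[v]\cap R_i}\big(x^i(u)-x(u)\big)=|\{u\in N[v]:y(u)\ge i\}|.$$
Summing over $i$ gives (ii).

*Few coordinates are nearly forced.* Fix $i$. Given $U_i$ and the values of $x$ outside $U_i$, the values of $x$ on $U_i$ are independent Bernoulli variables with mean
$$p'=\frac{p\rho+\pi(1-\rho)}{\rho+\pi(1-\rho)}\in[p,\,p+\pi/\rho]\subseteq[\beta,\,1-\beta/2].$$
Let $\nu$ be their law after conditioning on $\Phi(x)$ as well. Note that $\nu$ is determined by $(x,U_i)$. The expected relative entropy of $\nu$ with respect to the product law is a conditional mutual information with $\Phi$. It is therefore at most $H(\Phi)$.

Draw a fresh sample $x'$ from $\nu$, one coordinate at a time in a fixed order. Let $\gamma_u$ be the probability that $x'(u)=1$ given the earlier coordinates. Put $\pi'=\pi/(\beta\rho)\le\beta/4$, and call $u$ **stiff** if $\gamma_u\notin[\pi',1-\pi']$.

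A stiff node has $|\gamma_u-p'|\ge\beta/4$. By Pinsker's inequality, it contributes at least $\beta^2/8$ to the chain rule for relative entropy. So the expected number of stiff nodes is at most $8H(\Phi)/\beta^2$.

*The coupling.* Given $(x,U_i)$, the $i$-th demands of the nodes of $U_i$ are independent. Each node has a demand with probability at most $\pi/(\pi+(p-\pi)\rho)\le\pi'$.

Generate the demands together with $x'$. At step $u$, conditionally on the whole past, let the demand have its prescribed law and let $x'(u)$ have mean $\gamma_u$. If $u$ is not stiff, both values of $x'(u)$ have probability at least $\pi'$, so we can couple the two choices so that any demand is met. If $u$ is stiff, make the two choices independently.

Both $x'$ and the demands then have the correct laws, and the expected number of violations is at most $8\pi'H(\Phi)/\beta^2$. Extended by $x$ outside $U_i$, the vector $x'$ is a candidate for $x^i$. Hence $\mathbb E|Y_i|\le8\pi'H(\Phi)/\beta^2$. Summing over $i$ and using (2) gives (iii). ∎

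Let $Q_0$ be the set given by Lemma 3.3(a) with $\ell=M^{11}$. Thus
$$|Q_0|=O(Dk^2\log k).$$
We now show that the targets missed by $Q_0$ are sparse enough for Lemma 4.2 to be useful.

Let $D/\log D<d\le D$ and $\pi=7k/(4d)$, so that $\pi\lesssim1/D$. Let $W$ be a set of $m$ nodes. Let $\mathcal M$ be a set of targets of nodes of $W$, all missed by $Q_0$. Call $v$ **active at $p$** if $(v,j)\in\mathcal M$ for some $j$ with $0\le j-x_p[v]\le M$. Let $F_p$ be the expected number of such nodes.

**Lemma 4.3.** *With this value of $\pi$, let $p$, $x$ and $y$ be as in Lemma 4.2. There are two random queries such that the expected number of active nodes $v$ for which neither query has score $(x+y)[v]$ is*
$$\lesssim M^{-4}F_p+mD^{-19}.$$

*Proof.* Call $v$ and $v'$ **close** if $|N[v]\triangle N[v']|\le M^{22}$. We first show that if they are not close, then
$$\Pr(v,v'\text{ both active})\lesssim M^{-10}\big(\Pr(v\text{ active})+\Pr(v'\text{ active})\big). \tag{3}$$

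By symmetry, assume $|N[v']\setminus N[v]|\ge M^{22}/2$. Condition on the values of $x$ on $N[v]$, which decide whether $v$ is active. Then $x[v']$ is a shifted binomial variable whose largest point probability is $\lesssim M^{-11}$.

Cut $\mathbb Z$ into blocks of length $M^{11}$, with one cut next to the mode. Except in the two central blocks, the largest point probability in a block is at most the average over the adjacent block nearer the mode. So the sum of the block maxima is $\lesssim M^{-11}$. By the choice of $Q_0$, each block contains at most $2\kappa(M+1)$ scores that make $v'$ active. This proves (3).

Next, cluster the active nodes by a deterministic greedy rule. As long as some unclustered active node is close to at least $M^{32}$ unclustered active nodes (itself included), make those nodes a cluster with that node as its center. Call the remaining active nodes **light**. All of this is a function of $x$. We use one query for the clustered nodes and one for the light nodes. In both cases the hypothesis $\pi\le\rho\beta^2/4$ holds because $M=D^{o(1)}$.

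*Clustered nodes.* Apply Lemma 4.2 with $\rho=M^{-27}$ and with $C$ the set of centers. Then $\mathbb E|C|\le M^{-32}F_p$.

Let $v$ have center $v'$. Suppose $N[v]$ avoids $Y$ and $N[v]\triangle N[v']$ avoids $U$. Then $N[v']$ also avoids $Y$, and
$$(q-x-y)[v]=(q-x-y)[v']=0.$$
So the expected number of clustered nodes with a wrong score is at most
$$D\,\mathbb E|Y|+M^{22}(\pi/\beta+M^{-26})F_p\lesssim M^{-4}F_p+M^{28}mD^{-20}.$$

*Light nodes.* Apply Lemma 4.2 with $\rho=1/M$ and with $C$ the set of light nodes. Let $\delta(u)$ count the light nodes $v$ with $u\in N[v]$. Then
$$\sum_u\delta(u)^2=\sum_{v,v'\text{ light}}|N[v]\cap N[v']|.$$
In expectation, close pairs contribute at most $M^{32}DF_p$ to this sum. By (1) and (3), the other pairs contribute $\lesssim M^{-10}D^2F_p$. Since $\Pr(u\in S\mid x)\le\pi/\beta$, it follows that
$$\mathbb E\sum_{u\in S}\delta(u)^2\lesssim M^{-10}DF_p.$$

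Put $\theta=DM^{-6}$. The number of light nodes with a wrong score is at most
$$\sum_{u\in Y}\delta(u)\le\theta|Y|+\theta^{-1}\sum_{u\in S}\delta(u)^2.$$
By Lemma 4.2(iii) and the preceding bound, its expectation is $\lesssim M^{-4}(F_p+mD^{-20})$. ∎

### 4.2 Finishing Almost All Nodes in a Layer

Call layer $t$ **inner** if $I_t\subseteq[\beta,1-\beta]$. A query set **finishes** a large node in layer $t$ if, together with $Q_0$, it hits all targets of that node in the layer.

**Lemma 4.4.** *For every inner layer $t$ and every set $W$ of large nodes, some set of $O(D\log D/(kT))$ queries finishes all but at most $D^{-10}|W|$ nodes of $W$ in layer $t$.*

*Proof.* Split $W$ into the classes $0.9d<n_v\le d$, where $d=0.9^iD>D/\log D$ and $i\ge0$. These values of $d$ sum to $O(D)$. So we may assume that $W$ is a single class of $m$ nodes, and it suffices to use $O(d\log D/(kT))$ queries.

Let $\mathcal M$ be the set of targets of $W$ in layer $t$ that are missed by $Q_0$ and by the queries chosen so far. We describe one round that shrinks $\mathcal M$.

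*The queries of a round.* Take a fresh clock. Divide $[0,\pi]$ into an interval $J_0$ of length $3k/(4d)$ and intervals $J_1,\dots,J_k$ of length $1/d$. Let $a(v)=(g,a_1,\dots,a_k)$ count the clock values of $N[v]$ in these intervals.

For $\xi=(\xi_0,\dots,\xi_k)\in X$, let $y_\xi(u)=\xi_i$ if $\tau_u\in J_i$, and $y_\xi(u)=0$ if $\tau_u>\pi$. Then $y_\xi[v]=a(v)\cdot\xi$.

Let $\mathcal P$ be the set of multiples of $\sigma=L/(4d)$ in $I_t$. For each $(p,\xi)\in\mathcal P\times X$, take the two queries that Lemma 4.3 provides for $x_p+y_\xi$. Since $|\mathcal P|=O(d/(LT))$ and $|X|=O(L)$, the round has $O(d/T)$ queries.

*Good nodes.* Call $v\in W$ **good** if:

- $a(v)$ is admissible;
- $x_p[v]$ grows by at most $L$ between consecutive points of $\mathcal P$;
- $|x_p[v]-pn_v|\le D^{0.55}$ at the first and last points of $\mathcal P$.

We claim that $v$ fails to be good with probability at most $e^{-ck}$, for an absolute constant $c>0$.

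The count $g$ is binomial with mean in $(0.675k,0.75k]$, so it leaves $(k/2,k]$ with probability $e^{-\Omega(k)}$. Each $a_i$ exceeds $k$ with probability at most $1/k!$. Given values $a_1,\dots,a_{i-1}\le k$, the count $a_i$ is binomial with mean in $[0.8,1.1]$, and it equals 1 with probability at least $1/4$. So the first condition fails with probability at most $e^{-\Omega(k)}+k/k!+(3/4)^k$.

Each increment in the second condition has mean at most $L/4$, so that condition fails with probability at most $D(e/4)^L$. The third fails with probability at most $4\exp(-2D^{0.1})$. This proves the claim.

*The integer vectors reach every target of a good node.* Let $v$ be good and $(v,j)\in\mathcal M$. By Lemma 4.1, the values $y_\xi[v]$ include all integers of some interval $[b,b+L]\subseteq[0,M]$.

Since $n_v/T\ge D^{0.6}/\log D$, we have $x_p[v]\le j-M$ at the first point of $\mathcal P$ and $x_p[v]\ge j$ at the last. Take the last $p\in\mathcal P$ with $x_p[v]+b\le j$. Then $j-x_p[v]\in[b,b+L]$. Thus $v$ is active at $p$, and $(x_p+y_\xi)[v]=j$ for some $\xi\in X$.

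Consequently, $(v,j)$ survives the round only if both queries for this pair $(p,\xi)$ have the wrong score at $v$. Each triple $(p,\xi,v)$ accounts for at most one such target.

*Progress.* For a fixed target $(v,j)$, the values $p$ with $0\le j-x_p[v]\le M$ form an interval made of at most $M+1$ spacings. Each spacing has mean length $1/(n_v+1)$. So the expected number of points of $\mathcal P$ in this interval is at most $1+5(M+1)/L\le M$. Hence $\sum_{p\in\mathcal P}F_p\le M|\mathcal M|$.

Now sum the bound of Lemma 4.3 over all pairs $(p,\xi)$. There are at most $D$ pairs, and $|X|\le M$. The expected number of surviving targets of good nodes is therefore $\lesssim M^{-2}|\mathcal M|+mD^{-18}$. Adding the targets of the other nodes, we find an outcome of the round that leaves at most
$$2e^{-ck}|\mathcal M|+mD^{-17}$$
targets. Initially $|\mathcal M|\le(D+1)m$. After $O(\log D/k)$ rounds, $|\mathcal M|\le D^{-10}m$. ∎

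The conclusion also holds, with a weaker exponent, for arbitrary weights.

**Lemma 4.5.** *Let $t$ be an inner layer, and let $\omega$ assign positive weights to the large nodes. Some set of $O(D\log D/(kT))$ queries finishes all large nodes in layer $t$, except for a set carrying at most a fraction $2D^{-4}$ of the total weight.*

*Proof.* Discard every $v$ for which some large $v'\in N^2[v]$ has $\omega(v')>D^6\omega(v)$. By (1), this discards at most a fraction $D^{-4}$ of the weight.

For $i\in\mathbb Z$, let $W_i$ consist of the remaining nodes with $D^{6i}\le\omega(v)<D^{6i+6}$. Apply Lemma 4.4 to each $W_i$. The unfinished nodes of $W_i$ carry at most a fraction $D^{-4}$ of its weight.

If $|i-i'|\ge2$, the closed neighborhoods of nodes in $W_i$ are disjoint from those of nodes in $W_{i'}$. So the query lists for all even $i$ can be merged entry by entry into one list, with each original list controlling its own neighborhoods. The same holds for odd $i$. Take the union of the two merged lists. ∎

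### 4.3 Finishing All Nodes

It remains to prevent the exceptions of different layers from accumulating in one place, and then to repair them.

**Theorem 4.6.** *Consider a SyDS with symmetric local functions whose graph has $n$ nodes and maximum degree $\Delta\ge3$. It has a complete query set of size*
$$O\big(\Delta(\log\Delta)^{2/3}(\log\log\Delta)^{1/3}+\Delta^{2/3}(\log n)^2\big).$$

*Proof.* Theorem 3.2 handles bounded $D$, so let $D$ be large.

Start with $Q_0$. Add $O(D)$ queries for the nodes that are not large, using Theorem 3.2 with $\ell=D/\log D$. For each of the $O(\beta T)$ layers that are not inner, add the set $Q_t$ of Lemma 3.3(b). These sets contain $O(D)$ queries in total.

*Spreading the exceptions.* Process the inner layers one at a time, and let $B_t$ be the set of large nodes left unfinished in layer $t$. For $v\in V$, let $h(v)$ count the processed layers $t$ with $B_t\cap N^2[v]\ne\emptyset$. Put $\Psi=\sum_{v\in V}2^{h(v)}$, which is initially $n$.

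For the next layer $t$, apply Lemma 4.5 with
$$\omega(v)=\sum_{v'\in N^2[v]}2^{h(v')}.$$
The total weight is at most $D^2\Psi$. So $\Psi$ increases by at most $\sum_{v\in B_t}\omega(v)\le2D^{-2}\Psi$. At the end, $\Psi\le(1+2D^{-2})^Tn\le2n$. Hence
$$h(v)\le s:=\log_2(2n)\quad\text{for all }v.$$
This stage uses $O(D\log D/k)$ queries.

*Repairing the exceptions.* For each node $u$, let $\mathcal L(u)$ be the set of inner layers $t$ such that $u\in N[v]$ for some $v\in B_t$. For every $v$, the set $\bigcup_{u\in N[v]}\mathcal L(u)$ has $h(v)\le s$ elements.

Write the sets $Q_t$, $1\le t\le T$, as lists of a common length $O(D\log D/T)$, repeating queries if necessary. Order the layers uniformly at random. Form a new list of the same length in which each node $u$ copies its states from $Q_t$, where $t$ is the first element of $\mathcal L(u)$. If $\mathcal L(u)$ is empty, $u$ has state 0.

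Let $v\in B_t$. Then $t\in\mathcal L(u)$ for all $u\in N[v]$. With probability at least $1/s$, the layer $t$ comes first in the union of these sets. In that case, the new list agrees with $Q_t$ on $N[v]$ and finishes $v$ in layer $t$.

Take $\lceil s\log(2nT)\rceil$ independent lists of this kind. By a union bound, they finish all pairs $(v,t)$ with $v\in B_t$ with positive probability. Since $T\le n$, they contain
$$O\big((\log n)^2D^{0.6}\log D\big)=O\big(D^{2/3}(\log n)^2\big)$$
queries.

All targets are now hit, and the total number of queries is
$$O\big(Dk^2\log k+D\log D/k+D^{2/3}(\log n)^2\big).$$
Substituting the value of $k$ completes the proof. ∎

If $\Delta\ge(\log n)^6$, the second term in Theorem 4.6 is at most $\Delta$. Otherwise, Theorem 3.2 gives $O(\Delta\log\log n)$ queries. This yields the two forms of the bound stated in Section 1.2.

## 5 Future Research Directions

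We do not know whether $O(\Delta)$ queries always suffice, or whether a bound $o(\Delta\log\Delta)$ holds with no dependence on $n$. It would also be useful to make Theorem 4.6 algorithmic. The main obstacle is Lemma 4.2, which selects Boolean vectors with exactly prescribed scores without providing a way to find them. Finally, the exponent $2/3$ comes from the bound $\log M=O(k^2\log k)$ in Lemma 4.1. A version with $\log M=k^{1+o(1)}$ would lower it to $1/2+o(1)$.

## A Appendix

### A.1 Probabilistic Tools

**Local lemma [11].** Consider $n$ events determined by independent variables. Suppose each has probability at most $\gamma$ and shares variables with at most $b\ge1$ others, where $e\gamma(b+1)\le1$. Then some outcome avoids all the events. Repeatedly resampling the variables of an event that occurs finds such an outcome after at most $n/b$ resamplings in expectation.

**Binomial variables [10].** Let $Z$ be binomial with parameters $m,p$ and mean $\mu$. Then:

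- $\Pr(|Z-\mu|\ge s)\le2e^{-2s^2/m}$ (Hoeffding's inequality);
- $\Pr(|Z-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon<1$;
- $\Pr(Z\ge s)\le\mu^s/s!\le(e\mu/s)^s$ for positive integers $s$.

We also use that the law of $Z$ is unimodal, with point probabilities $O((mp(1-p))^{-1/2})$.

**Spacings [12].** The $m+1$ spacings of $m$ independent uniform points in $[0,1]$ each have mean length $1/(m+1)$. Any $l\le m$ of the lengths have joint density $\frac{m!}{(m-l)!}(1-s_1-\dots-s_l)^{m-l}\le m^l$ on the simplex.

**Entropy [6].** The relative entropy of two laws on a product space is the expected sum, under the first law, of the relative entropies of their successive conditional laws (the chain rule). The relative entropy between Bernoulli laws with means $\gamma$ and $p$ is at least $2(\gamma-p)^2$ (Pinsker's inequality).

### A.2 Proof of Lemma 4.1

We describe each vector of $X$ as an integer linear form in $a=(g,a_1,\dots,a_k)$. The forms are indexed by the contents of a collection of registers.

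For each guess $c$ of the unknown $g$, there are two chains of registers. Fixing the high-order part of the value of the form imposes congruences along all the chains. The chains of the first kind leave one parameter free, and it belongs to the correct guess $c=g$. The corresponding chain of the second kind uses this parameter to set the residue of the value modulo $g$.

**Moduli.** Let $\mathcal C$ be the set of integers in $(k/2,k]$. By Chebyshev's estimates, $(k^6,2k^6]$ contains $\Omega(k^6/\log k)$ primes. Divide it into $k^2$ intervals of length $k^4$. For large $k$, one of these, say $(R-k^4,R]$, contains at least $2k^2$ primes.

From this interval choose distinct primes $p_{c,i}$ and $p'_{c,i}$ for $c\in\mathcal C$ and $1\le i\le k$. Let $P$ be their product. Put
$$B=k^4,\qquad K=8k^4\,k!,\qquad L=\lfloor k/2\rfloor BPK.$$

**Registers.** An **index** consists of the following integers:

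- $r_{c,i}\in[0,R)$ for $c\in\mathcal C$ and $1\le i\le k$, and one more value $r_*\in[0,R)$;
- $s_{c,i}\in[-k^2,R+k^2)$ for $c\in\mathcal C$ and $2\le i\le k+1$;
- $z_1\in[-2K,2K]$ and $z_2\in[-B,B]$.

We require that
$$\Big(\sum_{c\in\mathcal C}r_{c,1}\Big)\bmod R\ \in\ \{0,\dots,2k-1\}. \tag{4}$$
Set $r_{c,k+1}=r_*$ and $s_{c,1}=r_{c,1}$ for every $c$. Let $\bar s_{c,i}\in[0,c)$ be the residue of $s_{c,i}$ modulo $c$.

**Forms.** An index defines the following integer linear forms in $a$, where $c\in\mathcal C$ and $1\le i\le k$:
$$A_{c,i}=g\,r_{c,i+1}-(g-ca_i)\,r_{c,i},\qquad A'_{c,i}=g\,s_{c,i+1}-(g-ca_i)\,\bar s_{c,i},$$
$$\Sigma=\sum_{c,i}\Big(\frac{P}{p_{c,i}}A_{c,i}+\frac{P}{p'_{c,i}}A'_{c,i}\Big),\qquad\Gamma=\sum_{c,i}a_i\,\bar s_{c,i},$$
$$Z=B\,(k!\,\Sigma+gPz_1)+gz_2+\Gamma.$$
Let $X_0\subseteq\mathbb Z^{k+1}$ be the set of coefficient vectors of the forms $Z$.

**Claim A.1.** $|X_0|=O(L)$.

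*Proof.* Condition (4) retains a fraction $2k/R$ of all choices. So the number of indices is
$$2k\,R^{k|\mathcal C|}(R+2k^2)^{k|\mathcal C|}(4K+1)(2B+1).$$
The product $P$ has $2k|\mathcal C|\le2k^2$ factors, each larger than $R-k^4$. Also $(R+2k^2)/(R-k^4)=1+O(k^{-2})$. So the count is $O(kPKB)=O(L)$. ∎

**Claim A.2.** *Fix an admissible $a$, and fix arbitrary integers $w_{c,i}$, $w'_{c,i}$ and $j$. The $r$- and $s$-registers can be chosen, subject to (4), so that $\Gamma\equiv j\pmod g$ and, for all $c$ and $i$,*
$$A_{c,i}\equiv w_{c,i}\pmod{p_{c,i}},\qquad A'_{c,i}\equiv w'_{c,i}\pmod{p'_{c,i}}. \tag{5}$$

*Proof.* Note that $g\in\mathcal C$, and that $g$ is invertible modulo each of the primes. Fix $i_0$ with $a_{i_0}=1$. For each $\alpha\in[0,R)$, we construct a solution of (5) with $r_{g,1}=\alpha$. In the first two steps, we always take least nonnegative residues.

*The $r$-chain of the correct guess.* Solve successively for $r_{g,2},\dots,r_{g,k+1}=r_*$. At $i=i_0$, the coefficient $g-ga_i$ of $r_{g,i}$ vanishes. Hence $r_*$ does not depend on $\alpha$.

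*The wrong guesses.* Let $c\ne g$. Then $g-ca_i\ne0$ for every $i$. This is clear if $a_i\le1$, and otherwise $ca_i>k\ge g$. Since $|g-ca_i|\le k^2$, this number is invertible modulo $p_{c,i}$.

Starting from $r_*$, solve backwards for $r_{c,k},\dots,r_{c,1}$. Then, starting from $s_{c,1}=r_{c,1}$, solve forwards for $s_{c,2},\dots,s_{c,k+1}$. None of these values depends on $\alpha$.

*The $s$-chain of the correct guess.* Let $b_i\in[0,p'_{g,i})$ satisfy $gb_i\equiv w'_{g,i}\pmod{p'_{g,i}}$. Starting from $s_{g,1}=\alpha$, set
$$s_{g,i+1}=b_i+(1-a_i)\,\bar s_{g,i}.$$
These values lie in $[-k^2,R+k^2)$. They give $A'_{g,i}=gb_i$, so all of (5) now holds. Because $a_{i_0}=1$, the last value $s_{g,k+1}$ does not depend on $\alpha$. Modulo $g$, we obtain a telescoping sum:
$$\sum_{i=1}^ka_i\bar s_{g,i}=\sum_{i=1}^k(\bar s_{g,i}+b_i-s_{g,i+1})\equiv\alpha-s_{g,k+1}+\sum_{i=1}^kb_i .$$

It follows that $\Gamma-\alpha$ is constant modulo $g$ as $\alpha$ varies. Condition (4) restricts $\alpha$ to a cyclic interval of $2k$ residues modulo $R$. This interval contains $k\ge g$ consecutive integers of $[0,R)$, and one of them gives $\Gamma\equiv j\pmod g$. ∎

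**Proof of Lemma 4.1.** Let $a$ be admissible. For every index, $|A_{c,i}|$ and $|A'_{c,i}|$ are at most $2k^2R$. Each prime exceeds $R/2$, so $|\Sigma|\le8k^4P$. Also $0\le\Gamma\le B$.

The integer $\mu=k!/g$ is coprime to $P$, and
$$Z=gB(\mu\Sigma+Pz_1)+gz_2+\Gamma,\qquad|\mu\Sigma|\le KP.$$

Let $j\in\{0,\dots,L\}$, and put $j'=\lfloor j/(gB)\rfloor\in[0,KP]$. By the Chinese remainder theorem, the congruence $\mu\Sigma\equiv j'\pmod P$ is equivalent to a system of the form (5). Use Claim A.2 to satisfy it together with $\Gamma\equiv j\pmod g$. Then
$$z_1=\frac{j'-\mu\Sigma}{P}\in[-2K,2K],\qquad z_2=\frac{j-gBj'-\Gamma}{g}\in[-B,B]$$
are integers, and they give $Z=j$. Thus $\{a\cdot\xi:\xi\in X_0\}\supseteq\{0,\dots,L\}$.

Since $\log P=O(k^2\log k)$, both $|X_0|$ and the absolute values of all coordinates in $X_0$ are bounded by an integer $M_0=e^{O(k^2\log k)}$. Let
$$X=X_0+(M_0,\dots,M_0),\qquad M=2k(k+1)M_0.$$
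For each admissible $a$, the translation shifts all the values $a\cdot\xi$ by the same amount and places them in $[0,M]$. This proves (ii), and in particular $M\ge L\ge k!$. Part (i) follows from Claim A.1 and $|X|\le M_0$. ∎
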